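\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Riccati approach to rational covariance extension\\ for randomly switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats rational covariance extension for scalar ARMA models whose coefficients depend on an i.i.d.\ switching or scheduling signal with $d$ components, together with the corresponding interpolation problem in $d$ noncommuting variables. The solutions are described by a $d$-variable covariance extension equation. For positive data there is a solution for every stable moving-average part. Under a definiteness condition on that part alone, the solution is unique and is reached by homotopy continuation. The condition holds whenever the covariances of the moving-average part are invariant under cyclic shifts of the mode sequence, and in particular when this part does not depend on the modes. In general, however, the analogue of Georgiou's uniqueness conjecture is false. For each order $n\ge8$ there are examples with at least three solutions if $d\ge2$, and with a continuum of solutions if $d\ge3$.
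\end{abstract}

\section{Introduction}\label{sec:intro}

Switched, parameter-varying and bilinear stochastic systems lead to the following partial realization problem. Let $\xi(t)$, $t\in\mathbb Z$, be i.i.d.\ random vectors in $\mathbb R^d$ with $\mathbb E\{\xi(t)\xi(t)'\}=I$, and let $e$ be normalized scalar white noise independent of $\xi$. For a system which is in mode $i$ with probability $\pi_i>0$, one takes $\xi_i(t)$ to be $\pi_i^{-1/2}$ times the indicator of that mode. For a parameter-varying system, $\xi_1=1$ and the other components are the scheduling variables. Given a word $w=i_1\cdots i_k$ in the letters $1,\dots,d$, set $|w|=k$ and
\[
\xi_w(t):=\xi_{i_1}(t-k+1)\cdots\xi_{i_k}(t),\qquad \xi_\emptyset:=1.
\]
The problem is to find the stable and invertible models
\begin{equation}\label{arma}
\sum_{|w|\le n}a_w\,\xi_w(t)\,y(t-|w|)=\rho\sum_{|w|\le n}\sigma_w\,\xi_w(t)\,e(t-|w|),\qquad a_\emptyset=\sigma_\emptyset=1,\quad\rho>0,
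\end{equation}
which have prescribed covariances
\begin{equation}\label{cov}
\mathbb E\{y(t)\,\xi_w(t)\,y(t-|w|)\}=c_w,\qquad |w|\le n,\qquad c_\emptyset=1.
\end{equation}

For $d=1$ and $\xi=1$ this is Kalman's \emph{rational covariance extension problem} \cite{Kalman}. Georgiou \cite{G87} proved that the moving-average part $\sigma$ may be chosen freely, and he conjectured that it determines the model. The conjecture was proved in \cite{BLGM}, and the result was carried over to Nevanlinna--Pick interpolation in \cite{BGL}. Byrnes and Lindquist \cite{BL} described the solutions by a Riccati-type equation, the \emph{Covariance Extension Equation} (CEE), whose solution has rank equal to the degree of the model. Cui and Lindquist \cite{CL1} showed that the same equation covers scalar interpolation with arbitrary derivative constraints. The data enter only through a matrix $D$, and the equation is solved by deforming $D$ to zero.

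Much less is known when the coefficients do not commute. For vector processes, uniqueness has been established for scalar numerators \cite{BLN,CL2}. For matrix numerators, existence is proved in \cite{ZB}, and a singular Jacobian is exhibited in \cite{Zhu}. For systems driven by $\xi$ there is a realization theory for complete covariance sequences \cite{Desai,PV}. The solvability of interpolation problems in noncommuting variables, the Schur algorithm and the maximum entropy solution are also well understood \cite{Pop95,DP,CJ,Pop06}. To our knowledge, the problem with a prescribed moving-average part has not been treated for $d\ge2$.

In this paper we follow the approach of \cite{CL1} into the noncommutative setting. Assuming that the data are positive, which is necessary, we prove the following.
\begin{enumerate}
\item[(i)] The solutions with a given stable $\sigma$ correspond one-to-one to the admissible solutions $P$ of a $d$-variable CEE, and $\rank P$ is the degree. There is always at least one solution.
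\item[(ii)] The solution is unique, and depends analytically on $\sigma$, if a quadratic form built from $\sigma$ alone is positive definite. This is the case whenever the covariances of the moving-average part are invariant under cyclic shifts of the word. No symmetry is required of the data. In particular, the switched models with a mode-independent moving-average part are completely parameterized by the Schur polynomials.
\item[(iii)] For general $\sigma$ uniqueness fails when $d\ge2$ and $n\ge8$. If also $d\ge3$, the solutions need not even be isolated.
\item[(iv)] Under the condition in (ii), the homotopy of \cite{CL1} has no singular points. Its length in the metric of the Pick matrix is at most $C(\sigma)\log\bigl(1/(1-\|D\|^2)\bigr)$.
\end{enumerate}

In Section~\ref{sec:CEE} we set up the CEE in $d$ variables, and in Section~\ref{sec:general} we connect it with a general interpolation problem. Section~\ref{sec:main} contains the theorems on existence and uniqueness. Section~\ref{sec:homotopy} treats the homotopy and the counterexample. In Section~\ref{sec:appl} we return to the model \eqref{arma} and estimate its state dimension.

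\section{The Covariance Extension Equation in $d$ variables}\label{sec:CEE}

Identify the letter $i$ with a noncommuting variable $z_i$ and the empty word with $1$. Let $\cF$ be the real Hilbert space of formal series $x=\sum_w x_ww$ in which the words are an orthonormal basis. We call $x$ \emph{monic} if $x_\emptyset=1$.

If $x$ is homogeneous, then $\|xy\|=\|yx\|=\|x\|\|y\|$ for all $y\in\cF$. Hence the series whose homogeneous parts have summable norms form a Banach algebra $\cA$, which acts boundedly on $\cF$ from both sides. For $x\in\cA$, let $L_x$ denote left multiplication by $x$. We call $x$ \emph{stable} if $L_x$ is invertible. We write $x^*y$ for the operator $L_x^*L_y$, and $x+x^*$ for $L_x+L_x^*$.

Let $R_i$ be right multiplication by $z_i$, and let $S_i:=L_{z_i}^*$. For a $d$-tuple $M$ of operators and $w=i_1\cdots i_k$, put $M_w:=M_{i_k}\cdots M_{i_1}$. Then $(S_wx)_v=x_{wv}$.

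Let $E\subset\cF$ be finite-dimensional and $S$-invariant, that is, invariant under every $S_i$. The sums $\sum_{|w|=k}\|S_wx\|^2$ tend to zero for each $x\in E$, and by finite dimensionality they do so geometrically. Therefore $E\subset\cA$, and $L_y^*x=\sum_wy_wS_wx\in E$ for $x\in E$ and $y\in\cA$.

A bounded self-adjoint operator $\Psi$ on $\cF$ is \emph{Toeplitz} if $R_i^*\Psi R_j=\delta_{ij}\Psi$. Such an operator is determined by the vector $\Psi1$. Since left and right multiplications commute, $x^*y+y^*x$ is Toeplitz. We write $\Psi>0$ if $\Psi\ge\varepsilon I$ for some $\varepsilon>0$.

The factorization below is due to Popescu \cite{Pop95}. We include a proof, since we need the location of the factor and its smoothness.

\begin{lemma}\label{lem:fact}
Let $E$ be finite-dimensional and $S$-invariant, and let $\Psi>0$ be Toeplitz with $\Psi1\in E$. There is a unique stable $\alpha\in\cA$ such that $\alpha_\emptyset>0$ and $\Psi=\alpha^*\alpha$. It belongs to $E$ and depends analytically on $\Psi$.
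\end{lemma}

\begin{proof}
Put $\eta:=\Psi^{-1}1/\ip{\Psi^{-1}1}{1}^{1/2}$, so that $\Psi\eta=1/\eta_\emptyset$. Then $\ip{\Psi\eta}{\eta}=1$, and $\ip{\Psi\eta}{\eta w}=0$ for $w\ne\emptyset$. By the Toeplitz property, the series $\eta w$ are orthonormal in the inner product $\ip{\Psi\,\cdot}{\cdot}$. They are also complete: if $x\neq0$ and $w$ is a shortest word with $x_w\ne0$, then $\ip{\Psi x}{\eta w}=x_w/\eta_\emptyset\neq0$.

Thus $w\mapsto\eta w$ extends to an invertible operator $M$ which commutes with the $R_i$ and satisfies $M^*\Psi M=I$. Set
\[
\alpha:=M^{-1}1=M^*\Psi1=\sum_w\eta_wS_w\Psi1\in E.
\]
Then $L_\alpha=M^{-1}$, $\alpha_\emptyset=1/\eta_\emptyset$ and $\Psi=\alpha^*\alpha$. The formula is analytic in $\Psi$. Finally, any factor $\alpha$ as in the statement satisfies $\Psi^{-1}1=\alpha^{-1}/\alpha_\emptyset$, so that $\alpha^{-1}=\eta$.
\end{proof}

We call $\alpha$ the \emph{stable factor} of $\Psi$.

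Now fix a finite-dimensional $S$-invariant space $K$ containing $1$. Let $\Pi$ be the orthogonal projection onto $K$, and put $K_0:=K\ominus\mathbb R1$ and $h_i:=\Pi z_i\in K_0$. A prime denotes transposition in $K$. For monic $x\in K$, define operators $\Gamma_i(x)$ on $K_0$ by
\begin{equation}\label{Gamma}
S_iy=\Gamma_i(x)y+(h_i'y)\,x,\qquad y\in K_0.
\end{equation}
For polynomials in one variable, $\Gamma_1(x)$ is the companion matrix of $x$. With $x^{-1}$ the formal inverse, \eqref{Gamma} gives
\begin{equation}\label{real}
S_i(yx^{-1})=h_i'y+(\Gamma_i(x)y)\,x^{-1},\qquad (yx^{-1})_{wi}=h_i'\Gamma_w(x)y,\qquad y\in K_0.
\end{equation}
The next lemma is a special case of results in \cite{JMS}.

\begin{lemma}\label{lem:stab}
For monic $x\in K$ the following are equivalent:
\begin{enumerate}
\item[(a)] $x$ is stable;
\item[(b)] $x^{-1}\in\cF$;
\item[(c)] the map $Y\mapsto\sum_i\Gamma_i(x)Y\Gamma_i(x)'$ has spectral radius less than one;
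\item[(d)] $x^{-1}\in\cA$.
\end{enumerate}
In this case $y\mapsto(x^*y+y^*x)1$ is a bijection of $K$.
\end{lemma}

\begin{proof}
Clearly (d)$\Rightarrow$(a)$\Rightarrow$(b). Assume (b). Then $y\mapsto yx^{-1}$ maps $K_0$ injectively into $\cF$. By \eqref{real}, $\sum_{|w|=k}\|(\Gamma_w(x)y)x^{-1}\|^2$ is the squared norm of the part of $yx^{-1}$ of degree greater than $k$. Hence $\sum_{|w|=k}\|\Gamma_w(x)y\|^2\to0$ for all $y\in K_0$, which is (c). If (c) holds, then \eqref{real} shows that the homogeneous parts of $x^{-1}=1-(x-1)x^{-1}$ decay geometrically, which gives (d).

If $(x^*y+y^*x)1=0$, the Toeplitz operator $x^*y+y^*x$ vanishes. Then $k:=yx^{-1}$ satisfies $0=(k+k^*)1=k+k_\emptyset$, and so $y=0$.
\end{proof}

Let $\mathcal S$ be the set of monic stable elements of $K$. Fix $\sigma\in\mathcal S$, and write $\Gamma_i:=\Gamma_i(\sigma)$. Let $D:K\to K_0$ be linear, and put $u:=D1$ and $U:=D|_{K_0}$. The $d$-variable \emph{Covariance Extension Equation}, for a symmetric operator $P$ on $K_0$, is
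\begin{equation}\label{CEE}
P=\sum_{i=1}^d\Gamma_iP\Gamma_i'-pp'+gg',\qquad p:=\sum_{i=1}^d\Gamma_iPh_i,\quad g:=u+U(\sigma-1)+Up.
\end{equation}
For $d=1$ it reads $P=\Gamma(P-Phh'P)\Gamma'+gg'$, as in \cite{BL,CL1}. A solution is \emph{admissible} if $P\ge0$ and $\sum_ih_i'Ph_i<1$.

\begin{proposition}\label{prop:CEE}
The formulas
\begin{equation}\label{qrho}
q=\sigma+p,\qquad\rho^2=1-\sum_ih_i'Ph_i
\end{equation}
define a bijection between the admissible solutions of \eqref{CEE} and the pairs $q\in\mathcal S$, $\rho>0$ such that
\begin{equation}\label{spec}
q^*q-g^*g=\rho^2\sigma^*\sigma,\qquad g=Dq.
\end{equation}
\end{proposition}

\begin{proof}
Extend $P$ to $K$ by $P1=0$. For any symmetric $P$, \eqref{Gamma} gives
\begin{equation}\label{SPS}
\sum_iS_iPS_i'=\sum_i\Gamma_iP\Gamma_i'+p\sigma'+\sigma p'+\Bigl(\sum_ih_i'Ph_i\Bigr)\sigma\sigma'.
\end{equation}
Hence, under \eqref{qrho}, the CEE is equivalent to
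\begin{equation}\label{Stein}
P-\sum_iS_iPS_i'=gg'+\rho^2\sigma\sigma'-qq'.
\end{equation}
With $F_i:=\Gamma_i(q)=\Gamma_i-ph_i'$, it is also equivalent to
\begin{equation}\label{Lyap}
P=\sum_iF_iPF_i'+gg'+\rho^2pp'.
\end{equation}
For $x\in K$, the unique solution of $X-\sum_iS_iXS_i'=xx'$ on $K$ is $X=\sum_wS_wxx'S_w'$, and $X1=\sum_wx_wS_wx=x^*x\,1$. Thus the solution of \eqref{Stein} on $K$ annihilates $1$ if and only if $q^*q-g^*g=\rho^2\sigma^*\sigma$.

Let $P$ be admissible. Then \eqref{spec} holds by the last remark. Iterating \eqref{Lyap} gives
\[
\rho^2\sum_{w,i}(h_i'F_wp)^2\le\sum_ih_i'Ph_i,
\]
so $pq^{-1}\in\cF$ by \eqref{real}. Therefore $q^{-1}=\sigma^{-1}(1-pq^{-1})\in\cF$, and $q$ is stable.

Conversely, given $(q,\rho)$, let $P$ be the unique solution of \eqref{Stein}. Then $P1=0$. Applying \eqref{Stein} to $1$ and using \eqref{SPS}, we get $q=p+(\rho^2+\sum_ih_i'Ph_i)\sigma$. Comparison of constant terms yields \eqref{qrho}, so $P$ solves \eqref{CEE}. Finally, $P\ge0$ by \eqref{Lyap} and Lemma~\ref{lem:stab}(c).
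\end{proof}

\section{The general noncommutative interpolation problem}\label{sec:general}

From now on $K$ is also invariant under the $R_i^*$. Then $K^\perp$ is invariant under multiplication by $\cA$ from either side. Consequently, for $x,y\in\cA$, the projection $\Pi(xy)$ depends only on $\Pi x$ and $\Pi y$.

Given $\varphi_0\in K$ with constant term $\frac12$, a \emph{solution} of the interpolation problem is a pair $(a,b)$ of monic elements of $K$, with $a$ stable, such that
\begin{equation}\label{interp}
\varphi:=\tfrac12\,ba^{-1}\qquad\text{satisfies}\qquad\Pi\varphi=\varphi_0,\quad\varphi+\varphi^*>0.
\end{equation}
By Lemma~\ref{lem:fact}, each solution determines a unique $\sigma\in\mathcal S$, its \emph{numerator}, and a unique $\rho>0$ such that
\begin{equation}\label{num}
a^*b+b^*a=2\rho^2\sigma^*\sigma.
\end{equation}

The covariance extension problem is the case where $K$ is the space $K^n$ of polynomials of degree at most $n$; see Section~\ref{sec:appl}. For Nevanlinna--Pick interpolation, take finitely many $d$-tuples $Z$ of real square matrices with $\|\sum_iZ_iZ_i'\|<1$, one of them zero. If $K^\perp$ is the space of series vanishing at all these nodes, then $\Pi\varphi=\varphi_0$ prescribes the values $\varphi(Z)$. For $d=1$ this is the problem of \cite{CL1}, with its Jordan blocks rescaled and written in real form.

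Define the operator $W$ on $K$ by $Wx:=\Pi(\varphi_0x)$. If there is a solution, then $W+W'$ is the compression of $\varphi+\varphi^*$ to $K$. Thus the Pick condition
\begin{equation}\label{Pick}
\Sigma:=W+W'>0
\end{equation}
is necessary. When it holds we say that the data are \emph{positive}, and, following \cite{CL1}, we set
\begin{equation}\label{D}
D:=(W+\tfrac12I)^{-1}(W-\tfrac12I).
\end{equation}
Then $D$ maps $K$ into $K_0$, and $(W+\frac12I)'(I-D'D)(W+\frac12I)=\Sigma$. Moreover $W$, and hence $D$, commutes with the compressed right multiplications. Thus
\begin{equation}\label{Dprop}
\|D\|<1,\qquad D\,\Pi(xk)=\Pi\bigl((Dx)k\bigr)\quad\text{for }x\in K,\ k\in\cA.
\end{equation}

\begin{proposition}\label{prop:interp}
Let the data be positive, and let $\sigma\in\mathcal S$. The formulas $a=q-g$ and $b=q+g$ define a bijection between the pairs $q\in\mathcal S$, $\rho>0$ satisfying \eqref{spec} and the solutions of \eqref{interp} with numerator $\sigma$.
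\end{proposition}

\begin{proof}
Under this substitution $a^*b+b^*a=2(q^*q-g^*g)$, and $g=Dq$ is equivalent to $b=2Wa$. For stable $a$, the latter is equivalent to $\Pi\varphi=\varphi_0$.

It remains to compare the stability conditions. If $(a,b)$ is a solution, then $q=(\varphi+\frac12)a$ is stable, because $\varphi+\varphi^*>0$. Conversely, let $q$ be stable and satisfy \eqref{spec}, and put $f:=gq^{-1}$. Then
\begin{equation}\label{Schur}
I-f^*f=(\rho\sigma q^{-1})^*(\rho\sigma q^{-1})>0.
\end{equation}
Hence $\|L_f\|<1$, and $a=(1-f)q$ is stable. Finally, $\varphi+\varphi^*>0$ by \eqref{num}.
\end{proof}

\section{Main theorems}\label{sec:main}

The \emph{degree} of a series $x$ is the least $m$ for which there are $m\times m$ matrices $A_i$, a column $B$ and rows $C_i$ such that $x_{wi}=C_iA_wB$ for all $w$ and $i$; cf.\ \cite{Fliess}. For $d=1$ this is the McMillan degree.

\begin{theorem}\label{thm:exist}
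Let the data be positive, and let $\sigma\in\mathcal S$. Then the CEE \eqref{CEE} has an admissible solution. The formulas
\[
a=(I-D)(\sigma+p),\qquad b=(I+D)(\sigma+p)
\]
define a bijection between its admissible solutions and the solutions of \eqref{interp} with numerator $\sigma$. Moreover, $\rank P=\deg\varphi$.
\end{theorem}

\begin{proof}
The bijection follows from Propositions~\ref{prop:CEE} and~\ref{prop:interp}.

For $y\in K$, let $\cO(y)\in K$ be the stable factor of $y^*y+\sigma^*\sigma$. In terms of $\alpha:=q/\rho$, the conditions on $(q,\rho)$ in Proposition~\ref{prop:CEE} say precisely that
\begin{equation}\label{fix}
\alpha=\cO(D\alpha).
\end{equation}
The map $\cO$ is continuous, and $\|\cO(y)\|^2=\|y\|^2+\|\sigma\|^2$. Hence $\alpha\mapsto\cO(D\alpha)$ sends the ball
\begin{equation}\label{ball}
\|\alpha\|^2\le\|\sigma\|^2/(1-\|D\|^2)
\end{equation}
into itself, and Brouwer's theorem gives a fixed point. We note for later use that every fixed point lies in this ball.

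To prove the rank formula, let $V:=\spn_w\{F_wg\}$, with $F_i=\Gamma_i(q)$ as before. Since $\Gamma_i(a)=F_i+gh_i'$, we also have $V=\spn_w\{\Gamma_w(a)g\}$. Now $\varphi=\frac12+ga^{-1}$, so \eqref{real} gives a realization of $\varphi$ on $V$. It also shows that the $S_w\varphi$ span a space of dimension $\dim V$ modulo constants. For a series with a realization of size $m$, this dimension is at most $m$. Hence $\deg\varphi=\dim V$.

By \eqref{Lyap}, the range of $P$ is spanned by the vectors $F_wg$ and $F_wp$. It therefore suffices to show that $p\in V$. By \eqref{real}, the space $E:=\mathbb R1+Vq^{-1}$ is $S$-invariant. It contains $f=gq^{-1}$, and hence also $(I-f^*f)1$. By \eqref{Schur} and Lemma~\ref{lem:fact}, it then contains $\sigma q^{-1}=1-pq^{-1}$. Thus $p\in V$.
\end{proof}

To discuss uniqueness, we attach to each stable $\sigma\in K$ the bilinear form
\[
\Lambda_\sigma(x,y):=\ip{x\sigma^{-1}y}{\sigma},\qquad x,y\in\cA.
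\]
It depends only on $\Pi x$ and $\Pi y$, and it is unchanged when $\sigma$ is rescaled. We call $\sigma$ \emph{definite} if
\begin{equation}\label{definite}
\|x\|^2+\Lambda_\sigma(x,x)\ge\gamma\|x\|^2,\qquad x\in K,
\end{equation}
for some $\gamma\in(0,1]$, and we let $\gamma(\sigma)$ be the largest such $\gamma$. This is a test on one finite matrix. It does not involve the data, and $\gamma(\sigma)$ does not change if $K$ is enlarged.

We call $\sigma$ \emph{cyclic} if the functional $\psi(k):=\ip{\sigma k}{\sigma}$ satisfies
\[
\psi(vw)=\psi(wv)\qquad\text{for all words }v,w.
\]
The numbers $\psi(w)=\sum_v\sigma_v\sigma_{vw}$ are the covariances of the moving-average part. In particular, $\sigma$ is cyclic if it is \emph{exchangeable}, meaning that $\sigma_w$ does not depend on the order of the letters in $w$. For $d=1$ every $\sigma$ is exchangeable.

\begin{theorem}\label{thm:cyclic}
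Every cyclic $\sigma\in\mathcal S$ is definite.
\end{theorem}

\begin{proof}
For $t\in[0,1]$, let $\sigma_t\in K$ be the stable factor of $(1-t)I+t\sigma^*\sigma$. It is continuous in $t$. Its functional is $\psi_t(k)=(1-t)k_\emptyset+t\psi(k)$, so $\psi_t(kl)=\psi_t(lk)$ for all $k,l\in\cA$. Since $\Lambda_{\sigma_t}(x,y)=\psi_t(\sigma_t^{-1}x\,\sigma_t^{-1}y)$, the forms
\[
B_t(x,y):=\ip xy+\Lambda_{\sigma_t}(x,y)
\]
on $K$ are symmetric. They depend continuously on $t$.

They are also nondegenerate. Indeed, suppose that $B_t(x,\cdot)=0$. Taking $y=\Pi(\sigma_tw)$ gives $\ip{x}{\sigma_tw}+\ip{xw}{\sigma_t}=0$ for every word $w$. This says that $(\sigma_t^*x+x^*\sigma_t)1=0$, so $x=0$ by Lemma~\ref{lem:stab}.

Consequently the signature of $B_t$ is constant. Since $B_0(x,x)=\|x\|^2+x_\emptyset^2$ is positive definite, so is $B_1$.
\end{proof}

For exchangeable $\sigma$, the non-strict form of this inequality is closely related to the norm identity for squares of free outer functions in \cite[Theorem~1.11]{AHMR}; see also \cite{JM,Hartz}. Those results concern commuting variables and are not used here.

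Since $b=2Wa$, we may identify the set $\mathcal P$ of all solutions of \eqref{interp} with an open set of monic $a\in K$. Let $\mathcal D\subset\mathcal S$ be the open set of definite numerators.

\begin{theorem}\label{thm:unique}
Let the data be positive. For each $\sigma\in\mathcal D$, and in particular for each cyclic $\sigma\in\mathcal S$, the CEE has exactly one admissible solution, and \eqref{interp} has exactly one solution with numerator $\sigma$. The resulting map from $\mathcal D$ to $\mathcal P$ is a real-analytic diffeomorphism onto an open set.
\end{theorem}

\begin{proof}
For $\lambda\in[0,1]$, define a map $\Phi_\lambda:K\to K$ and a norm on $K$ by
\[
\Phi_\lambda(\alpha):=\bigl(\alpha^*\alpha-\lambda^2(D\alpha)^*(D\alpha)\bigr)1,\qquad\|x\|_\lambda^2:=\|x\|^2-\lambda^2\|Dx\|^2.
\]
The equation $\alpha=\cO(\lambda D\alpha)$ means that $\alpha$ is stable, $\alpha_\emptyset>0$ and $\Phi_\lambda(\alpha)=\sigma^*\sigma\,1$. We claim that at any such point the Jacobian satisfies
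\begin{equation}\label{coercive}
\ip{d\Phi_\lambda(\alpha)\delta}{\alpha^{-1}\delta}\ge\gamma(\sigma)\|\delta\|_\lambda^2,\qquad\delta\in K.
\end{equation}

Put $\beta:=\lambda D\alpha$ and $k:=\alpha^{-1}\delta\in\cA$. Then $\delta=\alpha k$, and $\lambda D\delta=\Pi(\beta k)$ by \eqref{Dprop}. Hence
\begin{align*}
\ip{d\Phi_\lambda(\alpha)\delta}{k}
&=\ip{\delta}{\alpha k}+\ip{\alpha}{\delta k}-\ip{\lambda D\delta}{\beta k}-\ip{\beta}{(\lambda D\delta)k}\\
&=\|\delta\|_\lambda^2+\ip{\alpha}{\alpha k^2}-\ip{\beta}{\beta k^2}\\
&=\|\delta\|_\lambda^2+\ip{\sigma}{\sigma k^2}
=\|\delta\|_\lambda^2+\Lambda_\sigma(x,x),
\end{align*}
where $x:=\Pi(\sigma k)$. On the other hand,
\[
\|x\|^2\le\|\sigma k\|^2=\|\alpha k\|^2-\|\beta k\|^2\le\|\delta\|_\lambda^2.
\]
Since $\Lambda_\sigma(x,x)\ge-(1-\gamma(\sigma))\|x\|^2$, the claim follows. In particular, $d\Phi_\lambda(\alpha)$ is nonsingular.

The set of pairs $(\alpha,\lambda)\in K\times[0,1]$ with $\alpha=\cO(\lambda D\alpha)$ is closed, and it is bounded by \eqref{ball}. Stability and $\alpha_\emptyset>0$ are open conditions. By compactness and the implicit function theorem, the number of such $\alpha$ is therefore finite and locally constant in $\lambda$. For $\lambda=0$ the only one is $\alpha=\sigma$. Hence there is exactly one for each $\lambda$, and in particular for $\lambda=1$.

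By the implicit function theorem the solution is analytic in $\sigma$. By Lemma~\ref{lem:fact} the numerator is an analytic function on $\mathcal P$. This proves the last assertion.
\end{proof}

The parameter set has a simple shape. By Lemma~\ref{lem:fact}, the operator $\Psi=\sigma^*\sigma/\|\sigma\|^2$ may be used as an analytic coordinate on $\mathcal S$. Definiteness says that $\ip{\Psi k}{k}+\ip{\Psi1}{k^2}>0$ for all nonzero $k\in\cA$. Hence $\mathcal D$ is convex in this coordinate, and the cyclic numerators form an affine slice of it.

\section{Homotopy continuation for the CEE}\label{sec:homotopy}

As in \cite{BFL,CL1}, we replace $(u,U)$ by $(\lambda u,\lambda U)$ and take $p\in K_0$ as the unknown. Let $P(p,\lambda)$ be the solution of the linear equation
\[
P-\sum_i\Gamma_iP\Gamma_i'=\lambda^2D(\sigma+p)(\sigma+p)'D'-pp',
\]
which is unique by Lemma~\ref{lem:stab}(c). The deformed CEE then becomes
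\[
H(p,\lambda):=p-\sum_i\Gamma_iP(p,\lambda)h_i=0.
\]

\begin{theorem}\label{thm:homotopy}
Let the data be positive, and let $\sigma\in\mathcal D$. For each $\lambda\in[0,1]$ the deformed CEE has a unique admissible solution, and this solution is analytic in $\lambda$. Along it $\partial H/\partial p$ is nonsingular, so that
\[
\frac{dp}{d\lambda}=-\Bigl[\frac{\partial H}{\partial p}\Bigr]^{-1}\frac{\partial H}{\partial\lambda},\qquad p(0)=0.
\]
The corresponding path $\alpha(\lambda)=q(\lambda)/\rho(\lambda)$ satisfies
\begin{equation}\label{length}
\int_0^1\Bigl\|\frac{d\alpha}{d\lambda}\Bigr\|_\lambda\,d\lambda\le\frac{\|\sigma\|}{\gamma(\sigma)}\,\log\frac1{1-\|D\|^2}.
\end{equation}
\end{theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:CEE} and the proof of Theorem~\ref{thm:unique}.

Suppose that $(\partial H/\partial p)\delta=0$ with $\delta\in K_0$. If $p$ is varied in the direction $\delta$, the CEE remains valid to first order. So does \eqref{Stein}, and hence so does the equation $\Phi_\lambda(q)=\rho^2\sigma^*\sigma\,1$. Thus $d\Phi_\lambda(q)\delta$ is a multiple of $\sigma^*\sigma\,1$. But $d\Phi_\lambda(q)q=2\rho^2\sigma^*\sigma\,1$, and $d\Phi_\lambda(q)=\rho\,d\Phi_\lambda(\alpha)$ is nonsingular. Therefore $\delta$ is a multiple of $q$, and $\delta_\emptyset=0$ forces $\delta=0$.

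Differentiating $\Phi_\lambda(\alpha(\lambda))=\sigma^*\sigma\,1$ gives $d\Phi_\lambda(\alpha)\dot\alpha=2\lambda(D\alpha)^*(D\alpha)1$. By \eqref{coercive} and \eqref{Dprop},
\[
\gamma(\sigma)\|\dot\alpha\|_\lambda^2\le2\lambda\ip{D\alpha}{D\dot\alpha}\le\frac{2\lambda\|D\|^2}{1-\lambda^2\|D\|^2}\,\|\alpha\|_\lambda\|\dot\alpha\|_\lambda.
\]
Since $\|\alpha\|_\lambda=\|\sigma\|$, integration yields \eqref{length}.
\end{proof}

For fixed $\sigma$, the right member of \eqref{length} depends only on $\|D\|$, and not otherwise on the number or position of the nodes. For $d=1$ the bound holds for every stable $\sigma$. It is in line with the observation in \cite{CL1} that the homotopy behaves well when poles approach the unit circle.

\subsection*{An example with many solutions}

The hypothesis on $\sigma$ in Theorem~\ref{thm:unique} cannot be omitted.

\begin{theorem}\label{thm:counter}
Let $K=K^n$ with $n\ge8$. If $d\ge2$, there are positive data and a numerator $\sigma\in\mathcal S$ for which \eqref{interp} has at least three solutions, and more than one solution for all nearby data and numerators. If $d\ge3$, there are positive data and a numerator for which it has a continuum of solutions.
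\end{theorem}

\begin{proof}
Take $m=1$ for the first assertion and $m=2$ for the second, and denote the first $m+1$ letters by $x,y_1,\dots,y_m$. Choose $r\in(0,1)$ with $\theta:=3r^2/\sqrt m>2$. Then there are $\varepsilon>0$ and $0<\kappa<1-\varepsilon$ such that
\begin{equation}\label{gain}
\kappa^2(1+\varepsilon\theta)>1.
\end{equation}
For $m=1$ one may take $r=0.95$, $\varepsilon=0.1$ and $\kappa^2=0.805$. Put
\[
s:=(1-rx)^2,\qquad Y:=\frac1{\sqrt m}\sum_{j=1}^my_jx^3y_jx,\qquad G:=1-\varepsilon Y.
\]
The operator $L_Y$ is an isometry, and $s$ and $G$ are stable.

As data we take $\varphi_0=\frac12+\kappa x^{n-2}$. They are positive, because $\|D\|=\kappa<1$; in fact $D\alpha=\kappa x^{n-2}\,\Pi_2\alpha$, where $\Pi_2$ is the projection onto $K^2$. The operator
\[
\Psi:=s^*(G^*G-\kappa^2I)s
\]
satisfies $\Psi>0$, because $\kappa<1-\varepsilon$, and $\Psi1\in K^8$. Let $\sigma$ be its stable factor, rescaled to be monic.

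For $v\in K^2$, let $Q(v)\in K^8$ be the stable factor of $\kappa^2v^*v+\Psi$, and put $N(v):=\Pi_2Q(v)$. Up to a fixed scaling of $\alpha$, equation \eqref{fix} reads $\alpha=Q(\Pi_2\alpha)$. Hence the solutions with numerator $\sigma$ correspond one-to-one to the fixed points of $N$. Since $Q(s)=Gs$, one fixed point is $s$.

\smallskip
\emph{Step 1: the Jacobian of $N$ at $s$.} Write a variation of $s$ as $\delta=ks$, and the resulting variation of $Q$ as $lGs$. In the coordinates $\Pi_2k$ on $K^2$, the Jacobian is the map $\Pi_2k\mapsto\Pi_2l$. Differentiating the definition of $Q$ gives
\[
l+l^*=\kappa^2\,L_{G^{-1}}^*(k+k^*)L_{G^{-1}}.
\]
Thus, for $|w|\le2$,
\begin{equation}\label{lw}
(l+l_\emptyset)_w=\kappa^2\bigl(\ip{kG^{-1}}{G^{-1}w}+\ip{G^{-1}}{kG^{-1}w}\bigr).
\end{equation}
The words occurring in $G^{-1}=\sum_i\varepsilon^iY^i$ are concatenations of the blocks $y_jxxxy_jx$. Let $B$ and $\tilde B$ denote such words. In any word $t$ occurring in $k=\delta s^{-1}$, all letters after the second are $x$.

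The first term in \eqref{lw} collects the coincidences $tB=\tilde Bw$. As $t$ cannot begin with a block, $|B|=|\tilde B|$ and $|t|=|w|$. If $w$ and $B$ were both nonempty, the letter in position $|w|+1$ would be some $y_j$ on the left and $x$ on the right. So either $t=w=\emptyset$, or $B=\tilde B=\emptyset$ and $t=w$.

The second term collects the coincidences $B=t\tilde Bw$. Here $|t|\le4$, and $|t|+|w|$ is divisible by six. So either $t=w=\emptyset$, or $t=y_jx^3$ and $|w|=2$. In the latter case, comparing the seventh letters shows that $\tilde B=\emptyset$, and then $w=y_jx$.

Consequently,
\[
l_\emptyset=\frac{\kappa^2}{1-\varepsilon^2}\,k_\emptyset,\qquad
l_{y_jx}=\kappa^2\Bigl(k_{y_jx}+\frac{\varepsilon}{\sqrt m}\,k_{y_jx^3}\Bigr),
\]
and $l_w=\kappa^2k_w$ for all other $w$ with $|w|\le2$. Since $ks$ has degree at most two, its coefficients at $y_jx^2$ and $y_jx^3$ vanish. This gives $k_{y_jx^3}=3r^2k_{y_jx}-2r^3k_{y_j}$. The Jacobian is therefore triangular. Its diagonal entry at $y_jx$ is $\kappa^2(1+\varepsilon\theta)>1$, and all its other diagonal entries lie in $(0,1)$.

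\smallskip
\emph{Step 2: a second fixed point.} The map $N$ preserves
\[
E:=\spn\{1,x,x^2,y_1,y_1x,xy_1\}.
\]
Indeed, the words of length at most eight in $x,y_1,\dots,y_m$ with no two adjacent $y$-letters span an $S$-invariant space. By Lemma~\ref{lem:fact}, this space contains $Q(v)$ for each $v\in E$. If $m=2$, then $Q(v)$ is also invariant under $y_2\mapsto-y_2$, by uniqueness of the stable factor. Hence $N(v)\in E$.

Since $\|N(v)\|^2\le\kappa^2\|v\|^2+\ip{\Psi1}{1}$, the map $I-N$ has Brouwer degree $1$ on a large ball in $E$. The change of coordinates in Step~1 preserves $E$, so the fixed point $s$ has index $-1$ in $E$. Hence there is another fixed point $v\in E$.

\smallskip
\emph{Step 3: $v$ is not a polynomial in $x$ alone.} Suppose that it is. The isometries $L_x$ and $L_Y$ have orthogonal ranges, so the series in $x$ and $Y$ form a copy of $\cF$ with these two as letters. Apply Lemma~\ref{lem:fact} in this copy, with the $S$-invariant space $\spn\{1,x,x^2,Ys\}$. The factor obtained has a square-summable inverse, so it is stable in the original space too. Thus it equals $Q(v)$. Since $\Pi_2Q(v)=v$, we get $Q(v)=v+\mu Ys$ for a scalar $\mu$.

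Put $\nu:=1+\varepsilon^2-\kappa^2$. Applying $Q(v)^*Q(v)=\kappa^2v^*v+\Psi$ to $1$ and comparing terms, we obtain
\[
\mu v_\emptyset=-\varepsilon,\qquad(1-\kappa^2)\,v^*v=(\nu-\mu^2)\,s^*s.
\]
Moreover $v_\emptyset>0$, and $v$ is stable because $v^{-1}$ is the part of $Q(v)^{-1}$ that involves only $x$. By Lemma~\ref{lem:fact}, $v=\tau s$ with $\tau>0$, and then
\[
(1-\kappa^2)\tau^2+\varepsilon^2/\tau^2=\nu.
\]
The roots are $\tau^2=1$ and $\tau^2=\varepsilon^2/(1-\kappa^2)$. The first gives $v=s$. The second gives $\varepsilon/\tau^2>1$, which contradicts the stability of $Q(v)=\tau(1-\varepsilon\tau^{-2}Y)s$.

\smallskip
\emph{Step 4: conclusion.} Orthogonal substitutions of $y_1,\dots,y_m$ leave $Y$ and $s$ unchanged, so they permute the fixed points of $N$. By Step~3, the orbit of $v$ consists of two points if $m=1$, and it is a circle if $m=2$. Together with $s$, this gives the stated numbers of solutions.

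Finally, let $m=1$. The Jacobian of $\alpha\mapsto Q(\Pi_2\alpha)$ at $Gs$ has the same nonzero eigenvalues as that of $N$ at $s$. Hence the corresponding fixed point of \eqref{fix} is nondegenerate and has index $-1$ in $K$. Such a fixed point persists under small changes of $D$ and $\sigma$, while the total degree remains $1$. So there is always a second one.
\end{proof}

\section{Some applications to stochastic realization}\label{sec:appl}

\subsection{Covariance extension for switched ARMA models}

Let $K=K^n$. For fixed $t$, the random variables $\xi_w(t)e(t-|w|)$ are orthonormal. Hence
\[
\mathcal U_tx:=\sum_wx_w\,\xi_w(t)\,e(t-|w|)
\]
defines an isometry on $\cF$, and $\mathcal U_t(xw)=\xi_w(t)\,\mathcal U_{t-|w|}x$.

We call the model \eqref{arma} \emph{stable and invertible} if $a,\sigma\in\mathcal S$. By Lemma~\ref{lem:stab}, these are the usual mean-square conditions. The causal output of the model is $y(t)=\mathcal U_tv$, where $v:=\rho\sigma a^{-1}$. Its covariances \eqref{cov} are $\ip{v}{vw}$, which are the coefficients of $v^*v\,1$.

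Set $\varphi_0:=\frac12+\sum_{1\le|w|\le n}c_ww$. Then $\Sigma$ is a matrix indexed by the words of length at most $n$. Its entry is $c_w$ when one of the two indices is obtained from the other by adding the prefix $w$, and it is zero otherwise. For $d=1$ it is the Toeplitz matrix of the data.

\begin{corollary}\label{cor:arma}
There is a stable and invertible model \eqref{arma} with the covariances \eqref{cov} if and only if $\Sigma>0$. In that case there is one for each $\sigma\in\mathcal S$, and exactly one for each definite $\sigma$.

Suppose in addition that $\sum_i\mu_i\xi_i(t)=1$ for some $\mu\in\mathbb R^d$, as is the case for switched and parameter-varying systems. Then the matching stable and invertible models whose right member has the form
\[
\rho\bigl(e(t)+s_1e(t-1)+\dots+s_ne(t-n)\bigr)
\]
are parameterized bijectively and analytically by the Schur polynomials $z^n+s_1z^{n-1}+\dots+s_n$.
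\end{corollary}

\begin{proof}
Given $a,\sigma\in\mathcal S$ and $\rho>0$, Lemma~\ref{lem:stab} provides a unique $b\in K$ satisfying \eqref{num}. With $\varphi=\frac12ba^{-1}$ we have $\varphi+\varphi^*=v^*v$, so the covariances are the coefficients of $\varphi+\varphi_\emptyset$. Thus \eqref{cov} holds if and only if $\Pi\varphi=\varphi_0$, and then $b$ is monic. Hence the matching models correspond exactly to the solutions of \eqref{interp}, and Theorems~\ref{thm:exist} and~\ref{thm:unique} apply.

For the second part, $\mathbb E\{\xi\xi'\}=I$ gives $\|\mu\|=1$. So the powers of $\zeta:=\sum_i\mu_iz_i$ are orthonormal. The numerator in question is $\sigma=1+s_1\zeta+\dots+s_n\zeta^n$. It is stable exactly when the polynomial is Schur. It is also exchangeable, and so Theorem~\ref{thm:cyclic} applies.
\end{proof}

\subsection{The number of states}

The matrix $P$ has order $N_n-1$, where $N_j:=1+d+\dots+d^j$. For $d\ge2$ and large $n$, its rank is much smaller than this. Define the \emph{algebraic degree} of the data as the least degree of a series whose coefficients equal $c_w$ for $1\le|w|\le n$, with no stability or positivity required.

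\begin{corollary}\label{cor:rank}
Let $n\ge1$ and $\Sigma>0$. Every model in Corollary~\ref{cor:arma} has a realization
\[
x(t+1)=\sum_i\xi_i(t)A_ix(t)+Be(t),\qquad y(t)=\sum_i\xi_i(t)C_ix(t)+\rho e(t)
\]
with $\rank P$ states. For data outside a proper algebraic subset, $\rank P$ is at most three times the algebraic degree.
\end{corollary}

\begin{proof}
We have $v=\rho+\rho(g-p)a^{-1}$, and $g-p$ lies in the space $V$ from the proof of Theorem~\ref{thm:exist}. So we may take $A_i=\Gamma_i(a)|_V$, $B=\rho(g-p)$ and $C_i=h_i'|_V$.

By \eqref{Gamma}, $V$ lies in the span of all the $S_wq$ and $S_wg$. This span contains $q\notin K_0$. For $|w|>j$, the vectors $S_wq$ and $S_wg$ belong to $K^{n-j-1}$. Therefore
\[
\rank P\le2N_j+N_{n-j-1}-1.
\]
This is less than $3N_j$ if $n=2j+1$, and it equals $(d+2)N_j$ if $n=2j+2$.

The algebraic degree is at least the rank of any Hankel matrix $[c_{w\tilde w}]$ whose column indices $\tilde w$ are nonempty. For $n=2j+2$, let $w$ and $\tilde w$ run through the $dN_j$ words of lengths $1$ to $j+1$. For $n=2j+1$, let $w$ run through the $N_j$ words of length at most $j$, and let $\tilde w$ run through the same words followed by $z_1$.

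Neither determinant vanishes identically. To see this, put $X_i:=S_i+S_i^*$ and observe that the vectors $X_w1$ are linearly independent. Choose $c_w=\ip{X_w1}{1}$ in the even case, and $c_{wz_1}=\ip{X_w1}{1}$ in the odd case. The Hankel matrix then becomes a nonsingular Gram matrix, up to a permutation of the columns. Hence the algebraic degree is generically at least $dN_j$ in the even case and at least $N_j$ in the odd case.
\end{proof}

\subsection{Relation to other approaches}

Hankel-matrix methods \cite{Desai,PV} recover a bilinear system from sufficiently many exact covariances. They do not guarantee a positive extension of an arbitrary finite window. The noncommutative Schur algorithm \cite{CJ} describes the positive extensions, but it does not prescribe the numerator. The autoregressive solution is the case $\sigma=1$ of Corollary~\ref{cor:arma}. The convex optimization approach \cite{BGL} rests on integrals of $\log$ over the unit circle against the weight $|\sigma|^2$. The CEE needs only \eqref{Dprop}, and this is why it carries over to $d$ variables.

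Some questions remain open. We have proved that definiteness is sufficient for uniqueness, but not that it is necessary. For $n=1$ every numerator is exchangeable, so uniqueness always holds, but we do not know whether it can fail for $2\le n\le7$. Markov switching and vector outputs are not covered by the present results.

\end{document}
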